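# On Kaczmarz method with oblique projection for solving Matérn kernel systems of any smoothness on arbitrary points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a Matérn kernel matrix of fixed smoothness $\nu>0$ on $m$ arbitrary points of $\mathbb R^d$, plus a nonnegative diagonal matrix. Let $\sigma\le1$ be a known positive lower bound for its eigenvalues. A randomized Kaczmarz method with oblique projection is constructed that solves $Gy=b$ to relative root-mean-square error $\varepsilon$ in the energy norm. Up to a power of $\log(m/\sigma)$ depending only on $\nu$, its expected cost in exact real arithmetic is $O(m^2(d+d^{\lfloor\nu\rfloor})\log(1/\varepsilon))$. No quasi-uniformity of the points or decay of the spectrum is assumed. For $\nu<2$, solving the system therefore costs no more than forming the matrix entry by entry, apart from logarithms. The method keeps a small family of combined equations satisfied while it projects onto random groups of nearby equations. The result also holds for every Gaussian scale mixture whose mixing density has a power-law tail.

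## 1. Introduction

We study the linear system
$$Gy=b,\qquad G=K+\Lambda,\qquad K_{ii'}=\varphi(\|p_i-p_{i'}\|),\tag{1.1}$$
where $p_1,\dots,p_m\in\mathbb R^d$, $m\ge2$, the matrix $\Lambda$ is diagonal and nonnegative, and $G\succeq\sigma I$ for a known $\sigma\in(0,1]$. This is the system of kernel interpolation, kernel ridge regression and Gaussian process regression. Write $y^*=G^{-1}b$ and $G=AA^T$. Then $x^*=A^Ty^*$ is the least-norm solution of
$$Ax=b,\tag{1.2}$$
and a Kaczmarz method for (1.2) can be run from $G$ alone. Nearby points give nearly parallel rows of $A$, so the randomized Kaczmarz method [2] can be very slow.

Li, Wang, Bao and Liu [1] proposed the Kaczmarz method with oblique projection (KO) for nearly dependent rows. A KO step reaches the next hyperplane without leaving the previous one. The two-subspace method [3] is closely related, and greedy versions appear in [4]. Lok and Rebrova [5, 6] keep a fixed set of equations satisfied throughout the iteration, and Ke and Luo [7] add a subspace correction for nearly singular systems. The experiments in [1] suggest that retaining equations can remove the effect of correlated rows. Kernel matrices are a severe test of this idea, because near dependences may involve many rows and occur on many scales at once.

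The fastest known solvers for (1.1) need assumptions on the spectrum or on the points. Dereziński and Yang [8] and Dereziński and Sidford [9] treat matrices that are well conditioned, possibly on average, once the $k$ largest eigenvalues are removed. The cost in [9] is nearly quadratic, plus that of a dense solve of order $k$. For clustered points, $k$ can be proportional to $m$. Schäfer, Katzfuss and Owhadi [10] obtain the cost $O(m\log^{2d}(m/\varepsilon))$ for Green's functions of elliptic problems. This is exponential in $d$, and its constant depends on the homogeneity of the points. Domain decomposition [11] and bases with vanishing moments [12] are also used in low dimension. For $\nu\ge1$, arbitrary points and growing dimension, we know of no published worst-case bound better than that for a general dense matrix.

We say that $\varphi$ has *order* $\nu>0$ if, for a positive measure $\mu$ and a constant $\Theta\ge1$,
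$$\varphi(\rho)=\int_{[0,\infty)}e^{-u\rho^2}\mu(du),\qquad \mu([0,1])\le\Theta,\qquad \frac{du}{\Theta u^{1+\nu}}\le\mu(du)\le\frac{\Theta\,du}{u^{1+\nu}}\ \text{ on }(1,\infty).\tag{1.3}$$
Every continuous radial kernel that is positive semidefinite in all dimensions is a mixture of Gaussians [13], so the restriction in (1.3) is the tail condition. The Matérn kernel of smoothness $\nu$ satisfies it, with
$$\mu(du)=\frac{u^{-1-\nu}e^{-1/(4u)}}{4^\nu\Gamma(\nu)}\,du .$$
Length scales, including anisotropic ones, are absorbed into the points. Put
$$D=\binom{d+\lfloor\nu\rfloor}{\lfloor\nu\rfloor},\qquad N=\lceil\log_2(m/\sigma)\rceil+\lfloor\nu\rfloor+1 .\tag{1.4}$$

Under (1.3), we construct an oblique projection method with mean-square convergence factor at most $1-1/(CmN^{11\nu+13})$, where $C$ depends only on $\nu$ and $\Theta$. It solves (1.1) to relative accuracy $\varepsilon$ with
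$$O\big(m^2(d+D)\,N^{11\nu+15}\log(1/\varepsilon)\big)$$
expected real operations. Apart from logarithms, this is $m^2d$ for the Matérn-3/2 kernel and $m^2d^2$ for the Matérn-5/2 kernel. If $d+D\le m^{1/10}$, fast matrix multiplication reduces $m^2(d+D)$ to $m^{2+o(1)}$.

Several tools are borrowed. The step is the subspace-constrained step of [5, 6], and the analysis uses a stable splitting as in randomized Schwarz methods [14]. The covers are obtained by the ball growing of Awerbuch and Peleg [15]. The random slabs come from locality-sensitive hashing [16], and smoothly weighted hash cells were used for kernel approximation in [17]. The new parts are the choice of the retained equations and the estimates, free of the dimension, that make the splitting stable.

Section 2 describes the oblique step and constructs the retained equations. Section 3 gives the randomized method and proves its rate. Section 4 counts the operations, and Section 5 concludes.

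## 2. Kaczmarz Method with Oblique Projection

### 2.1. One Retained Equation

The rows of $A$ are $a_1^T,\dots,a_m^T$, and $R(\cdot)$ denotes the range of a matrix. We write $\|c\|_M^2=c^TMc$, and $M_{SS}$ for a principal submatrix. We put $\rho_{ii'}=\|p_i-p_{i'}\|$, and the diameter of an index set is that of its points. Assumption (1.3) is in force throughout. The letter $C$ and the symbol $O(\cdot)$ stand for constants depending only on $\nu$ and $\Theta$. We use repeatedly that $(e^{-u\rho_{ii'}^2})_{i,i'}$ is positive semidefinite for $u\ge0$.

If $x$ satisfies equation $i$, the KO step of [1] to equation $i'$ is
$$x^+=x+\frac{b_{i'}-\langle a_{i'},x\rangle}{\|w\|^2}\,w,\qquad w=a_{i'}-\frac{\langle a_i,a_{i'}\rangle}{\|a_i\|^2}\,a_i .$$
For smooth kernels, one retained equation is not enough.

**Example 2.1.** Take the Matérn-3/2 kernel $\varphi(\rho)=(1+\rho)e^{-\rho}=1-\rho^2/2+O(\rho^3)$, with $\Lambda=0$ and the points $0,t,2t$ for small $t>0$. The rows are unit vectors, the sine of the angle between any two is at least $t/2$, and
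$$\|a_1-2a_2+a_3\|^2=6-8\varphi(t)+2\varphi(2t)=O(t^3).$$
Let $v\in R(A^T)$ be a unit vector orthogonal to $a_1$ and $a_2$. Then $\langle v,a_3\rangle=O(t^{3/2})$, so the projection of $v$ onto the span of any two rows has norm $O(t^{1/2})$.

Every KO step lies in such a span, and the squared step lengths sum to at most the initial squared error. If the initial error is $v$, then $k$ steps change its component along $v$ by $O(\sqrt{kt})$. Halving the error thus takes $\Omega(1/t)$ steps, whatever the order of the rows.

### 2.2. Many Retained Equations

Let $Z\in\mathbb R^{m\times n_0}$ satisfy $Z^TGZ=I$. We call $Z^TAx=Z^Tb$ the *retained equations*. The orthogonal projector onto the span of their rows is $P_0=A^TZZ^TA$. Define
$$w_i=(I-P_0)a_i,\qquad Y=GZ,\qquad \widehat G=G-YY^T .$$
Then $\widehat G$ is the Gram matrix of the oblique directions $w_i$, and
$$0\preceq\widehat G\preceq G,\qquad \widehat GZ=0.\tag{2.1}$$
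Let $P_S$ be the orthogonal projector onto $\operatorname{span}\{w_i:i\in S\}$.

**Lemma 2.1.** *Let $x\in R(A^T)$ satisfy the retained equations. Then the system $\widehat G_{SS}\alpha=(b-Ax)_S$ is consistent. For any solution $\alpha$, the point $x^+=x+\sum_{i\in S}\alpha_iw_i$ lies in $R(A^T)$ and satisfies both the retained equations and the equations in $S$. Moreover,*
$$\|x^+-x^*\|^2=\|x-x^*\|^2-\|P_S(x-x^*)\|^2 .$$

*Proof.* Since $P_0(x^*-x)=0$, we have $b_i-\langle a_i,x\rangle=\langle w_i,x^*-x\rangle$. The system for $\alpha$ is therefore the system of normal equations for the projection of $x^*-x$ onto $\operatorname{span}\{w_i:i\in S\}$. Hence $x^+-x^*=(I-P_S)(x-x^*)$. All the claims follow from this identity and $P_0P_S=0$. ∎

### 2.3. Choice of the Retained Equations

Fix an integer $s\ge1$, which will bound the size of a step. For the *levels* $j=0,\dots,J$, put
$$J=\lceil N/(2\nu)\rceil,\qquad h_j=2^{-j},\qquad \delta_j=\frac{h_j}{16N^2}.$$
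For $0<h\le1$, define
$$(K_h)_{ii'}=\int_{h^{-2}}^\infty e^{-u\rho_{ii'}^2}\,\frac{du}{u^{1+\nu}},\qquad H_j=K_{h_j}+\Lambda+\sigma I.\tag{2.2}$$
Up to the factor $\Theta$, the matrix $K_h$ is the part of $K$ that comes from length scales below $h$. Its entries are $h^{2\nu}E_{1+\nu}(\rho_{ii'}^2/h^2)$, where $E_{1+\nu}$ is the generalized exponential integral.

The *clusters* of level $J$ are the singletons. For $j<J$, start with $V=\{1,\dots,m\}$ and repeat the following until $V$ is empty.

1. Choose $i\in V$ and put $V_t=\{i'\in V:\rho_{ii'}\le t\delta_j\}$.
2. Find the least integer $t\ge0$ with $|V_{t+1}|\le2|V_t|$.
3. Record $V_{t+1}$ as a cluster of level $j$, and delete $V_t$ from $V$.

A cluster is *light* if it has at most $s$ elements, and *heavy* otherwise.

For $1\le j\le J$, attach each light cluster of level $j$ that meets a heavy cluster of level $j-1$ to one such heavy cluster. Divide the clusters attached to the same heavy cluster into groups, closing a group as soon as the sum of its sizes reaches $s$. The last group may be incomplete. The union of a group is called a *batch* of level $j$.

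> **Algorithm 2.1. Retained equations**
>
> **Require:** the points, $\varphi$, $\nu$, $\Lambda$, $\sigma$, $s$.
>
> 1. Construct the clusters and the batches.
> 2. For each batch $B$, let $\Pi_B\in\mathbb R^{|B|\times D}$ contain the values at $p_i$, $i\in B$, of the monomials of degree at most $\lfloor\nu\rfloor$.
> 3. Compute $((H_j)_{BB})^{-1}\Pi_B$, where $j$ is the level of $B$. Extend its columns by zeros to $\mathbb R^m$.
> 4. Orthonormalize all these columns in the inner product of $G$, discarding dependent ones.
> 5. Output the resulting matrix $Z$ and $Y=GZ$.

**Lemma 2.2.** *For $j<J$, every nonempty index set of diameter at most $\delta_j$ lies in a cluster of level $j$. Each level $j\ge1$ has at most $4m/s$ batches, each with at most $2s$ elements and diameter at most $h_j/(2N)$. In particular, $n_0\le4JDm/s$.*

*Proof.* Let $S$ have diameter at most $\delta_j$, and consider the first deleted set $V_t$ that meets $S$. At that moment $S\subseteq V$, and so $S\subseteq V_{t+1}$.

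The deleted sets are disjoint, so the sizes of the clusters of one level sum to at most $2m$. Hence there are at most $2m/s$ complete groups of level $j$. There are also at most $2m/s$ heavy clusters of level $j-1$, and each gives at most one incomplete group. The sizes in a group sum to less than $2s$.

The minimality of $t$ gives $|V_t|\ge2^t$, so $t+1\le\log_2m+1\le N$. A cluster of level $j$ thus has diameter at most $2N\delta_j$. All clusters in a batch meet one cluster of level $j-1$. The batch therefore has diameter at most
$$4N\delta_j+2N\delta_{j-1}=8N\delta_j=h_j/(2N).\qquad∎$$

The next lemma shows that vanishing moments remove the long length scales. Its proof involves only a function of one variable, which is why $d$ does not enter.

**Lemma 2.3.** *Let $0<h\le1$, and let $c\in\mathbb R^m$ be supported in a set of diameter at most $h/(2N)$. Assume that $h=1$, or that $\sum_ic_i\pi(p_i)=0$ for every polynomial $\pi$ of degree at most $\lfloor\nu\rfloor$. Then*
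$$\|c\|_K^2\le CN^{2\nu+2}\big(\|c\|_{K_h}^2+\sigma\|c\|^2\big).$$

*Proof.* Put $R=h/(2N)$, $v_0=1/(4N^2)$ and $\eta=\sigma\|c\|^2$. Define
$$f(v)=\sum_{i,i'}c_ic_{i'}e^{-v\rho_{ii'}^2/R^2}\ge0,\qquad I_1=\int_{v_0}^\infty\frac{f(v)}{v^{1+\nu}}\,dv=R^{-2\nu}\|c\|_{K_h}^2 .$$

Let $a=0$ if $h=1$, and $a=\lfloor\nu\rfloor+1$ otherwise. Then $f^{(n)}(0)=0$ for $0\le n<a$. Indeed, $\|p-p'\|^{2n}$ is a sum of products $\pi(p)\pi'(p')$ of monomials of total degree $2n$. In each product one factor has degree at most $n\le\lfloor\nu\rfloor$.

The Taylor polynomial of $f$ of degree $N-1$ therefore has the form $v^aQ(v)$, with $\deg Q\le N-1$. On the support of $c$ we have $\rho_{ii'}\le R$. Since $N\ge a$ and $N!\ge2^{N-1}\ge m/\sigma$, Taylor's theorem gives
$$|v^{-a}f(v)-Q(v)|\le\frac{\big(\sum_i|c_i|\big)^2}{N!}\le\eta,\qquad 0<v\le1.\tag{2.3}$$

Let $L_n$ be the Legendre polynomials on $[0,1]$, normalized by $L_n(1)=1$, so that $|L_n|\le1$. Then
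$$Q(v)=\sum_{n<N}(2n+1)L_n(v)\int_0^1QL_n .$$
With $M=\max_{[0,1]}|Q|$, it follows that
$$M\le N^2\int_0^1|Q|\le N^2v_0M+N^2\int_{v_0}^1|Q|\le\frac M4+N^2(I_1+\eta).$$
The last step uses (2.3) and $a\le1+\nu$. Solving for $M$ and applying (2.3) again, we obtain
$$f(v)\le3N^2(I_1+\eta)\,v^a,\qquad 0\le v\le1.\tag{2.4}$$

By (1.3),
$$\int_{[0,h^{-2}]}u^a\,\mu(du)\le Ch^{2\nu-2a}.$$
This is immediate for $h=1$, and for $h<1$ it holds because $a>\nu$. Now split $\|c\|_K^2=\int f(uR^2)\,\mu(du)$ at $u=h^{-2}$. Using (2.4) below this value and (1.3) above it, we get
$$\|c\|_K^2\le CN^2(I_1+\eta)R^{2a}h^{2\nu-2a}+\Theta\|c\|_{K_h}^2 .$$
The lemma follows, since $R\le h\le1$ and $h^{2\nu}I_1=(2N)^{2\nu}\|c\|_{K_h}^2$. ∎

Call a set *admissible at level $j\ge1$* if it lies in a batch of level $j$. Call it *admissible at level $0$* if its diameter is at most $\delta_0$.

**Theorem 2.1.** *Let $Z$ be produced by Algorithm 2.1. If $c$ is supported in a set admissible at level $j$, then*
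$$\|c\|_{\widehat G}^2\le CN^{2\nu+2}\|c\|_{H_j}^2 .$$

*Proof.* For $j=0$, use $\widehat G\preceq K+\Lambda$ and Lemma 2.3 with $h=1$.

Let $j\ge1$, and let $c$ be supported in the batch $B$. Let $z$ be the $H_j$-orthogonal projection of $c$ onto the span of the columns computed for $B$ in step 3. Then $z$ is supported in $B$, it belongs to $R(Z)$, and $\|c-z\|_{H_j}\le\|c\|_{H_j}$. The orthogonality condition reads $\Pi_B^T(c-z)_B=0$. By Lemma 2.2, we may therefore apply Lemma 2.3 to $c-z$ with $h=h_j$. Together with (2.1), this gives
$$\|c\|_{\widehat G}^2=\|c-z\|_{\widehat G}^2\le\|c-z\|_G^2\le CN^{2\nu+2}\|c-z\|_{H_j}^2\le CN^{2\nu+2}\|c\|_{H_j}^2 .\qquad∎$$

## 3. Randomized Kaczmarz Method with Oblique Projection

The equations used in a step are selected by intersecting random slabs around a random point. Put $q=\lceil\log_2(Jm^2)\rceil=O(N)$. The iterate is stored as $x=A^Ty$ with $y=y'+Z\zeta$, so $A$ is never needed.

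> **Algorithm 3.1. Randomized oblique projection**
>
> **Require:** the data and output of Algorithm 2.1, the vector $b$, and $k_{\max}$.
>
> Set $y'=0$ and $\zeta=Z^Tb$. For $k=1,\dots,k_{\max}$, perform steps 1–4 with independent random choices.
>
> 1. Choose $i\in\{1,\dots,m\}$ and $j\in\{0,\dots,J\}$ uniformly.
> 2. If $j=J$, set $S=\{i\}$.
> 3. If $j<J$, draw for each $l=0,\dots,j$ a total of $q$ pairs $(g,\tau)$, with $g\sim\mathcal N(0,I_d)$ and $\tau$ uniform on $[-\delta_l/4,\delta_l/4]$. Let $S$ consist of the indices $i'$ with $|\langle g,p_{i'}-p_i\rangle-\tau|\le\delta_l/4$ for all these pairs.
> 4. If $|S|\le s$, then with probability $1/|S|$ solve $\widehat G_{SS}\alpha=(b-Gy'-Y\zeta)_S$, extend $\alpha$ by zeros, and set $y'\leftarrow y'+\alpha$ and $\zeta\leftarrow\zeta-Y^T\alpha$.
>
> Output $y=y'+Z\zeta$.

Denote the iterates by $x^{(k)}=A^Ty^{(k)}$. The point $x^{(0)}=P_0x^*$ satisfies the retained equations. Since $\sum_i\alpha_iw_i=A^T(\alpha-ZY^T\alpha)$, step 4 is the step of Lemma 2.1.

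For the analysis we place smooth weights on the slabs. Put
$$T=qJ=O(N^2),\qquad r_l=\frac{\delta_l}{2(T+1)} .$$
Fix a smooth probability density $\vartheta$ supported in $[0,1]$, and let $\chi=1_{[0,T]}*\vartheta$. The function $\chi$ is nonnegative, vanishes outside $[0,T+1]$, and has integral $T$. Let $g_{ln}$, for $0\le l<J$ and $1\le n\le q$, be independent standard Gaussian vectors. Write $E_g$ for the expectation over them.

For $j<J$, let $\Omega_j$ be the space of real arrays $\omega=(\omega_{ln})_{l\le j,\,n\le q}$, with the measure $d\omega=\prod(d\omega_{ln}/T)$. Define a *cell* and its weight by
$$S_\omega=\Big\{i:\ \frac{\langle g_{ln},p_i\rangle}{r_l}-\omega_{ln}\in[0,T+1]\ \text{ for all }l\le j,\ n\le q\Big\},$$
$$\psi_\omega(i)=\prod_{l\le j,\ n\le q}\chi\Big(\frac{\langle g_{ln},p_i\rangle}{r_l}-\omega_{ln}\Big).$$
For the last level, put $\Omega_J=\Omega_{J-1}\times\{1,\dots,m\}$, with counting measure on the second factor, and
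$$S_{(\omega,i)}=S_\omega\cap\{i\},\qquad \psi_{(\omega,i)}=\psi_\omega1_{\{i\}} .$$
At every level, $\psi_\omega$ vanishes outside $S_\omega$. We write $\psi_\omega c$ for the entrywise product.

**Lemma 3.1.** *Let $F$ be a nonnegative function of index sets with $F(\emptyset)=0$, and let $S$ be the set drawn by Algorithm 3.1. For every level $j$,*
$$E_g\int_{\Omega_j}F(S_\omega)\,d\omega\le3m\,E\big[F(S)/|S|\ \big|\ j\big].$$

*Proof.* Write $F(S_\omega)=\sum_{i\in S_\omega}F(S_\omega)/|S_\omega|$. For fixed $i$, the measure of $\{\omega:i\in S_\omega\}$ does not depend on the directions and is at most $(1+1/T)^T<3$. Under the normalized measure on this set, each slab has width $(T+1)r_l=\delta_l/2$ and is placed uniformly among the positions containing $p_i$. This is the rule in step 3. For $j=J$, the cell is $\{i\}$, as in step 2. Summing over $i$ proves the claim. ∎

**Lemma 3.2.** *For every level $j$ and every $c\in\mathbb R^m$,*
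$$E_g\int_{\Omega_j}\|\psi_\omega c\|_{H_j}^2\,d\omega\le CN^{9\nu+9}\|c\|_G^2 .$$

*Proof.* First let $j<J$. The left side equals $c^T(W\circ H_j)c$, where $\circ$ is the entrywise product and
$$W_{ii'}=E_g\int_{\Omega_j}\psi_\omega(i)\psi_\omega(i')\,d\omega .$$

Put $\beta(\xi)=|\widehat\chi(\xi)|^2/(2\pi T)$. By Plancherel's theorem,
$$\frac1T\int\chi(t-z)\chi(t'-z)\,dz=\int\cos(\xi(t-t'))\,\beta(\xi)\,d\xi .$$
The function $\beta$ is the product of $|\widehat\vartheta|^2$ and the probability density $|\widehat{1_{[0,T]}}|^2/(2\pi T)$. Since $|\widehat\vartheta|\le1$ and $\widehat\vartheta$ decays rapidly,
$$\int\beta\le1,\qquad \int|\xi|^{2+2\nu}\beta(\xi)\,d\xi\le C.\tag{3.1}$$

For a standard Gaussian vector $g$, the mean of $\cos(\xi\langle g,p_i-p_{i'}\rangle/r)$ is $e^{-\xi^2\rho_{ii'}^2/(2r^2)}$. Multiplying over the slabs gives
$$W_{ii'}=\int e^{-t\rho_{ii'}^2}\,\gamma(dt),$$
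where $\gamma$ is the image of the measure $\prod\beta(\xi_{ln})\,d\xi_{ln}$ under $t=\sum\xi_{ln}^2/(2r_l^2)$. Its mass is at most one. By (3.1), Minkowski's inequality and $r_l=2^{j-l}r_j$,
$$\Big(\int(1+th_j^2)^{1+\nu}\gamma(dt)\Big)^{1/(1+\nu)}\le1+Cq\,\frac{h_j^2}{r_j^2}\le CN^9,\tag{3.2}$$
because $h_j/r_j=32N^2(T+1)=O(N^4)$.

For $u\ge h_j^{-2}$ and $t\ge0$, we have $u+t\ge1$ and
$$u^{-1-\nu}\le(1+th_j^2)^{1+\nu}(u+t)^{-1-\nu}.$$
All Gaussian kernel matrices are positive semidefinite, so (1.3) and (3.2) yield
$$W\circ K_{h_j}=\int\!\!\int_{h_j^{-2}}^\infty\big(e^{-(u+t)\rho_{ii'}^2}\big)_{i,i'}\,\frac{du}{u^{1+\nu}}\,\gamma(dt)\preceq CN^{9\nu+9}K .$$
Since $W_{ii}\le1$, we also have $W\circ(\Lambda+\sigma I)\preceq\Lambda+\sigma I\preceq2G$. This proves the lemma for $j<J$.

For $j=J$, the bound $W_{ii}\le1$ at level $J-1$ shows that the left side is at most
$$\sum_ic_i^2\big(h_J^{2\nu}/\nu+\Lambda_{ii}+\sigma\big).$$
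As $h_J^{2\nu}\le2^{-N}\le\sigma$, this is at most $C\|c\|_G^2$. ∎

**Lemma 3.3.** *With probability at least $1/2$ over the directions, there are measurable sets $\Omega_j'\subseteq\Omega_j$ such that*
$$\sum_{j=0}^J\int_{\Omega_j'}\psi_\omega(i)\,d\omega=1,\qquad i=1,\dots,m,\tag{3.3}$$
*and each cell $S_\omega$ with $\omega\in\Omega_j'$ has at most $s$ elements and is admissible at level $j$.*

*Proof.* If $\rho_{ii'}>\delta_l$, a Gaussian direction satisfies $|\langle g,p_i-p_{i'}\rangle|\le\delta_l/2$ with probability less than $1/2$. The probability that this holds for all $q$ directions of level $l$, for some such pair and some $l<J$, is at most $J\binom m22^{-q}\le1/2$. Fix directions outside this event. Then every cell of level $j<J$ has diameter at most $\delta_j$. By Lemma 2.2, each nonempty cell lies in a cluster of its level.

The *parent* of $\omega\in\Omega_j$, $j\ge1$, is obtained by deleting its coordinates of level $j$. A cell is contained in the cell of its parent. Integrating $\psi_\omega$ over the deleted coordinates gives the weight of the parent, and $\int_{\Omega_0}\psi_\omega(i)\,d\omega=1$.

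Say that $\omega\in\Omega_j$ *stops* if $S_\omega$ is nonempty and lies in a light cluster of level $j$. Let $\Omega_j'$ consist of those $\omega$ that stop and have no ancestor that stops. Starting at level $0$, keep the weight of each element that stops, and distribute the weight of every other element among its children. The total weight at $i$ remains one. At level $J$ every element with a nonempty cell stops, which proves (3.3).

Let $\omega\in\Omega_j'$. Its cell lies in a light cluster $U$, so $|S_\omega|\le s$. If $j=0$, the cell is admissible by the diameter bound. If $j\ge1$, the cell of the parent lies in a cluster of level $j-1$. That cluster is heavy, because the parent did not stop. It meets $U$, so $U$ was placed in a batch of level $j$. ∎

**Theorem 3.1.** *Assume (1.3) and $G\succeq\sigma I$. For all points $p_1,\dots,p_m\in\mathbb R^d$, every $b$ and every integer $s\ge1$, Algorithms 2.1 and 3.1 satisfy*
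$$E\|y^{(k)}-y^*\|_G^2=E\|x^{(k)}-x^*\|^2\le\Big(1-\frac1{CmN^{11\nu+13}}\Big)^k\|y^*\|_G^2,$$
*where $C$ depends only on $\nu$ and $\Theta$.*

*Proof.* Condition on $x^{(k)}$, and write $e=x^{(k)}-x^*=A^Tc$. Then $P_0e=0$ and $\|c\|_G=\|e\|$. Put $F(S)=\|P_Se\|^2$ if $|S|\le s$, and $F(S)=0$ otherwise. By Lemma 2.1, the expected decrease of the squared error in the next iteration is
$$\Delta=\frac1{J+1}\sum_{j=0}^JE\big[F(S)/|S|\ \big|\ j\big].$$

If $c'$ is supported in $S$, then $P_0e=0$ implies
$$\langle e,A^Tc'\rangle=\Big\langle e,\sum_{i\in S}c_i'w_i\Big\rangle\le\|P_Se\|\,\|c'\|_{\widehat G}.\tag{3.4}$$
On the event of Lemma 3.3, we decompose $c$ by (3.3) and apply (3.4) and Theorem 2.1 to each piece:
$$\|e\|^2=\sum_j\int_{\Omega_j'}\langle e,A^T(\psi_\omega c)\rangle\,d\omega\le CN^{\nu+1}\sum_j\int_{\Omega_j}F(S_\omega)^{1/2}\,\|\psi_\omega c\|_{H_j}\,d\omega .$$

The last expression is defined and nonnegative for all directions, and the inequality holds with probability at least $1/2$. Take its expectation and apply the Cauchy–Schwarz inequality. Lemmas 3.1 and 3.2 then give
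$$\begin{aligned}\tfrac14\|e\|^4&\le CN^{2\nu+2}\Big(\sum_jE_g\int_{\Omega_j}F(S_\omega)\,d\omega\Big)\Big(\sum_jE_g\int_{\Omega_j}\|\psi_\omega c\|_{H_j}^2\,d\omega\Big)\\&\le CN^{2\nu+2}\cdot m(J+1)\Delta\cdot(J+1)N^{9\nu+9}\|e\|^2 .\end{aligned}$$
Since $J=O(N)$, we obtain $\Delta\ge\|e\|^2/(CmN^{11\nu+13})$. Induction on $k$ and the bound $\|x^{(0)}-x^*\|\le\|x^*\|=\|y^*\|_G$ complete the proof. ∎

**Remark 1.** A value of $\sigma$ is easy to obtain. If $\Lambda\succeq\lambda I$ with $\lambda>0$, take $\sigma=\min(1,\lambda)$. Repeated points are then allowed.

Suppose instead that all distances are at least $\rho_0\in(0,1]$, and put $u_0=\rho_0^{-2}\ln(2m)$. For $u\ge u_0$, diagonal dominance gives $(e^{-u\rho_{ii'}^2})\succeq I/2$. Hence $K\succeq u_0^{-\nu}I/(2\nu\Theta)$. Thus $N=O(\log m)$ whenever the regularization or the separation is at least a fixed negative power of $m$.

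**Remark 2.** The rate in Theorem 3.1 does not depend on $s$ or $d$. The parameter $s$ only balances the size of a step against the number of retained equations.

## 4. Computational Cost

We count operations in exact real arithmetic. A comparison, the drawing of a uniform or Gaussian number, and an evaluation of $\varphi$, of $E_{1+\nu}$ or of an elementary function each count as one operation.

**Theorem 4.1.** *Assume (1.3) and $G\succeq\sigma I$, and let $0<\varepsilon\le1/2$. With $s=\min\{m,\lceil\sqrt{mD}\,\rceil\}$, Algorithms 2.1 and 3.1 compute a vector $y$ with*
$$E\|y-y^*\|_G^2\le\varepsilon^2\|y^*\|_G^2$$
*in $O\big(m^2(d+D)N^{11\nu+15}\log(1/\varepsilon)\big)$ expected operations. They store $O(md+Nm\sqrt{mD})$ numbers.*

*Proof.* Entries of $G$ are computed when needed, at a cost of $O(d)$ each. The clusters of one level cost $O(m^2(d+N))$. If $s=m$, there are no heavy clusters and $n_0=0$. Otherwise $D\le s<m$, and Lemma 2.2 gives
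$$sn_0=O(NmD),\qquad n_0=O(N\sqrt{mD}).$$

There are $O(Nm/s)$ batches, and step 3 of Algorithm 2.1 costs $O(s^2d+s^3)$ for each. The total is $O(Nm^2(d+D))$. The $D$ columns of a batch share a support of size at most $2s$, so multiplying all columns by $G$ also costs $O(Nm^2(d+D))$. The Gram–Schmidt process, with these products updated alongside the columns, costs $O(mn_0^2)=O(N^2m^2D)$.

In Algorithm 3.1, finding $S$ costs $O(qJmd)=O(N^2md)$. Computing the residuals, forming $\widehat G_{SS}$, solving the system and updating cost
$$O\big(|S|md+|S|^2n_0+|S|^3\big).$$
This work is done only if $|S|\le s$, and then with probability $1/|S|$. Its expectation is therefore $O(md+sn_0+s^2)$. Altogether, an iteration costs $O(N^2m(d+D))$ on average. By Theorem 3.1, it suffices to take $O(mN^{11\nu+13}\log(1/\varepsilon))$ iterations.

The stored data are the points, the clusters, the columns that produce $Z$ and $Y$, and one matrix of order at most $2s$ at a time. ∎

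For the next result we use three known bounds. Square matrices of order $n$ can be multiplied in $O(n^{2.38})$ operations [18]. Inversion and the solution of a consistent, possibly singular, system have the same cost [19]. A matrix product with two dimensions $O(n)$ and the third at most $n^{1/6}$ costs $n^{2+o(1)}$ [20].

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, suppose also that $d+D\le m^{1/10}$. Then the same accuracy is reached in*
$$m^{2+o(1)}N^{11\nu+15}\log(1/\varepsilon)$$
*expected operations.*

*Proof.* Take $s=\lceil m^{3/5}\rceil$, so that $n_0=O(N\sqrt m)$ and $D\le s^{1/6}$. One rectangular product gives all distances, and we store $G$. The inner products of all points with $m$ Gaussian directions at a time are obtained in the same way. Finding $S$ then costs $m^{1+o(1)}N^2$ per iteration, amortized.

The batch matrices are inverted and multiplied by $\Pi_B$ in $O(Nm(s^{1.38}+sD))=O(Nm^2)$ operations. Multiplying the resulting columns by $G$ takes $O(N(m/s)^2)$ products of dimensions $O(s)$, $O(s)$ and $D$, which is $Nm^{2+o(1)}$ in total. Orthonormalization costs $O(mn_0^2)=O(N^2m^2)$.

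An executed step costs $O\big(|S|(m+n_0)+(1+n_0/|S|)|S|^{2.38}\big)$. After multiplication by its probability $1/|S|$, this is
$$O(m+n_0+s^{1.38}+n_0s^{0.38})=O(Nm).$$
Theorem 3.1 holds for this $s$ as well, and the result follows. ∎

**Remark 3.** For smooth kernels, some restriction on $d$ in Theorem 4.2 is to be expected, as the familiar flat limit shows. Let $X$ be a nonsingular $n\times n$ matrix whose rows $X_i$ have norm at most one. Use the Matérn-3/2 kernel on the points $0,tX_1,\dots,tX_n$. The Schur complement of the first entry of $K$ has the entries
$$t^2\langle X_i,X_{i'}\rangle+O(t^3).$$
If $t$ is a small multiple of $\sigma_{\min}(X)^2/n$, this matrix approximates $t^2XX^T$ spectrally within a factor of two, and it can serve as a preconditioner. An almost quadratic bound for all $d\le m$ would thus solve every dense system of polynomial condition number in almost quadratic time.

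## 5. Conclusions

Oblique projection with one retained equation can be arbitrarily slow on a smooth kernel, even with three points. With $O(N\sqrt{mD})$ suitably combined equations retained, the number of iterations is linear in $m$, up to logarithms of $m$, $1/\sigma$ and $1/\varepsilon$. This holds for every kernel of fixed order $\nu$ in the sense of (1.3), for every point set and in every dimension. The total cost is nearly quadratic in $m$ and polynomial in $d$.

The exponent of the logarithm is large and has not been optimized, so the results are asymptotic. We report no numerical experiments and do not analyze rounding errors. The Gaussian kernel does not satisfy (1.3) and is not covered.
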